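# Consistency, coverage and a Bernstein–von Mises theorem for Metropolis-adjusted Dirichlet sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive inference on a count distribution should remain reliable when the data are not generated by the predictive rule. For Metropolis-adjusted Dirichlet (MAD) sequences, the known Gaussian approximation of the posterior gives no such guarantee. We extend it to iid samples from an arbitrary distribution whenever the base kernel is positive definite, as rounded Gaussian kernels are. Kernels with negative spectrum, including uniform kernels, are inconsistent for some data generators. We then derive the sampling distribution of the posterior mean and the limiting coverage of credible intervals, and identify exactly which polynomially decaying weights guarantee at least nominal coverage. Finally, a bandwidth that vanishes at any rate gives an efficient Bernstein–von Mises theorem, uniformly over all events.

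## 1 Introduction

The Dirichlet process (DP; Ferguson, 1973) is the simplest nonparametric prior for a distribution on a countable space $\mathcal Y$. Its posterior is asymptotically calibrated (Lo, 1983), but it does not smooth. Agnoletto, Rigon and Dunson (2025) introduced smoothing through the predictive rule

$$p_n=(1-w_n)p_{n-1}+w_nK_{p_{n-1}}(y_n,\cdot),\tag{1}$$

where $K_q$ is a Metropolis–Hastings (MH) kernel with target $q$. The resulting MAD sequence is conditionally identically distributed (Berti et al., 2023). Hence $p_n$ converges to a random probability mass function (pmf) $p$, whose law given $y_{1:n}$ is a martingale posterior (Fong et al., 2023).

The main asymptotic result of Agnoletto et al. (2025, Propositions 1–2) is a Gaussian approximation to the posterior of finitely many probabilities. It holds for almost all data generated by (1) itself. As those authors stress, it is not a Bernstein–von Mises theorem, and they leave frequentist coverage as an open problem. In particular, it does not say whether $p_n$ approaches the distribution $g$ of an iid sample.

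In this paper we develop the theory under iid sampling. The difficulty is that the kernel changes at every step, is self-adjoint for a different inner product each time, and depends on ratios of tail probabilities that are poorly estimated. Our starting point is that a positive definite proposal makes all its MH kernels coercive in one fixed Hilbert space. Positivity of $K_q$ in the target-dependent space $L^2(q)$ is due to Baxendale (2005) and Rudolf and Ullrich (2013), whose level-set argument we adapt.

Much of the limit theory for predictive inference is formulated under the law of the predictive rule (Fortini and Petrone, 2020, 2025; Fortini et al., 2026). On the frequentist side, Tokdar et al. (2009) and Hahn et al. (2018) prove consistency of other recursions using the Kullback–Leibler divergence, and Fong and Yiu (2026) give a parametric Bernstein–von Mises theorem. The closest general results are those of Frazier and Wang (2026) and Wang et al. (2026). The latter express limiting coverage through a ratio of two variances and show that bagging makes it conservative. They assume that the predictive has a limit and that the posterior centre is asymptotically Gaussian at rate $\sqrt n$. For MAD sequences these properties have to be proved, and we show that the second can fail. Our variance formula and learning-rate threshold have the form familiar from finite-dimensional stochastic approximation (Chung, 1954; Fabian, 1968). Le (2026) notes the loss of coverage below this threshold for a scalar quantile recursion.

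We obtain four results. First, consistency for every $g$, with no tail condition, is decided by the sign of the base kernel, apart from a singular boundary case. Second, the Gaussian approximation holds along every data sequence for which $p_n$ converges. This contains the original theorem under weaker assumptions and extends it to iid data. Third, coverage is governed by the spectrum of the limiting MH kernel: the DP weights undercover, possibly with limit zero, whereas slower polynomial weights give limit one. Fourth, exact calibration is achieved by letting the bandwidth vanish, however slowly.

## 2 MAD sequences under iid sampling

Let $\mathcal Y\subseteq\mathbb Z^d$ have at least two points. Signed measures are row vectors, $v(f)=\sum_yv(y)f(y)$, and $\|v\|_1=\sum_y|v(y)|$. We write the base kernel $k_*(x\mid y)$ as a stochastic matrix $Q(y,x)$.

**Definition 1** (Agnoletto et al., 2025). For a pmf $q$ and a point $y$ with $q(y)>0$, let

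$$K_q(y,x)=\min\Big\{Q(y,x),\frac{q(x)}{q(y)}Q(x,y)\Big\}\quad(x\ne y),\qquad K_q(y,y)=1-\sum_{x\neq y}K_q(y,x).$$

Given weights $w_n\in(0,1)$ and an initial pmf $p_0$, the MAD predictives are defined by (1).

We take $p_0$ positive everywhere, so that every $p_n$ is positive. The posterior is the law of $p=\lim_kp_k$ when $y_{1:n}$ is fixed and $Y_{k+1}\mid Y_{1:k}\sim p_k$ for $k\geq n$. We write $\mathbb P_g$ for the law of an iid sequence from $g$, and $S$ for the support of $g$. We abbreviate $K_n=K_{p_{n-1}}$ and $K=K_g$.

**Assumption 1.** There is a function $\mu$, bounded away from zero and infinity, such that $\mu(y)Q(y,x)=\mu(x)Q(x,y)$. Moreover, $Q(y,x)\le C_0e^{-a|x-y|}$ for some $C_0,a>0$.

### 2.1 Frequentist properties of MAD sequences

Under Assumption 1, equip $\ell^2$ with the inner product $\langle v,v'\rangle=\sum_yv(y)v'(y)/\mu(y)$ and its norm $\|\cdot\|$. The bottom of the spectrum of $Q$ is

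$$\kappa=\inf_{v\ne0}\langle vQ,v\rangle/\|v\|^2 .$$

By detailed balance, $K$ is a self-adjoint contraction on $L^2(g)$. We denote the bottom of its spectrum by $\kappa_g$.

**Theorem 1.** *Let Assumption 1 hold, with $\sum_nw_n=\infty$ and $\sum_nw_n^2<\infty$.*

*(a) Suppose that $\langle vQ,v\rangle>0$ for every nonzero $v\in\ell^1$, as happens when $\kappa>0$. Then $\|p_n-g\|_1\to0$, $\mathbb P_g$-a.s., for every pmf $g$.*

*(b) If $g$ has finite support and $\kappa_g<0$, then $\mathbb P_g(\|p_n-g\|_1\to0)=0$. Such a $g$ exists whenever $\kappa<0$.*

Part (a) needs no moment or entropy condition and no relation between the tails of $p_0$ and $g$. It rests on the inequality

$$\langle vK_q,v\rangle\ \ge\ \tfrac12\langle vQ,v\rangle+\tfrac\kappa2\|v\|^2\ \ge\ \kappa\|v\|^2,\tag{2}$$

proved in Lemma A.1 for every positive pmf $q$. Part (b) is in the spirit of the results on unstable equilibria of Pemantle (1990) and Brandière and Duflo (1996). Our drift is nonsmooth and infinite-dimensional, so we give a direct coupling proof.

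### 2.2 On the sign of the base kernel

The following result covers the location kernels proposed by Agnoletto et al. (2025).

**Proposition 1.** *The following kernels satisfy Assumption 1.*

*(a) The rounded Gaussian kernel on any $\mathcal Y\subseteq\mathbb Z$, given by $Q(y,x)\propto\varphi(x-y)$ with $\varphi(j)=\int_{j-1/2}^{j+1/2}\mathcal N(t\mid0,\sigma^2)\,dt$. It has $\kappa>0$ for every $\sigma>0$.*

*(b) The binary kernel with flip probability $\delta$. It has $\kappa=1-2\delta$.*

*(c) Finite products of kernels that satisfy Assumption 1 with $\kappa>0$. They have $\kappa>0$.*

*(d) The uniform kernel on $\{y-m,\dots,y+m\}$, with $m\geq1$ and proposals outside $\mathcal Y=\{0,1,\dots\}$ rejected. It has $\kappa<0$.*

Thus rounded Gaussian kernels are strongly consistent for every $g$ and in every dimension, while uniform kernels are not. For example, if $m=1$ and $g$ is uniform on four consecutive integers, then $\kappa_g=(1-\sqrt2)/3$, and $p_n$ converges to $g$ with probability zero.

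### 2.3 Asymptotic behaviour of the posterior

Let $r_n=(\sum_{k>n}w_k^2)^{-1}$ and, for bounded $f$, let $s^2(f)=\operatorname{var}_g(Kf)$. Statements that are uniform over all events involve the condition

$$\sum_{y}\sqrt{g(y)}<\infty.\tag{3}$$

By the Borisov–Durst theorem (see Dudley, 2014), this is also necessary and sufficient for the empirical pmf to satisfy a central limit theorem uniformly over all events.

**Theorem 2.** *Suppose that $\sum_nw_n^2<\infty$ and $r_n\sup_{k>n}w_k^2\to0$.*

*(a) Let $Q$ be any base kernel, and let $y_1,y_2,\dots$ be any sequence along which $\|p_n-g\|_1\to0$ for some pmf $g$. Then, for every bounded $f$,*

$$\sqrt{r_n}\,\{p(f)-p_n(f)\}\mid y_{1:n}\ \overset{\rm d}{\longrightarrow}\ \mathcal N\{0,s^2(f)\}.\tag{4}$$

*(b) Let Assumption 1 hold, with $\kappa>0$ and $\sum_nw_n=\infty$. Then (4) holds $\mathbb P_g$-a.s. for every $g$. If also $\sum_y\sqrt{p_0(y)}<\infty$, the posterior law of $\sqrt{r_n}(p-p_n)$ converges weakly on $\ell^1$ to a Gaussian law, in $\mathbb P_g$-probability, if and only if (3) holds.*

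**Remark 1.** When the data follow the MAD law, $\|p_n-p\|_1\to0$ almost surely. Taking $g=p$ and letting $f$ range over linear combinations of indicators, part (a) gives Proposition 1 of Agnoletto et al. (2025). Their condition $\sum_kr_k^2w_{k+1}^4<\infty$ and their nondegeneracy assumption are not needed.

### 2.4 Coverage of credible intervals

Coverage also depends on the sampling distribution of $p_n$. We consider weights

$$w_n\sim c\,n^{-\lambda},\qquad c>0,\quad\lambda\in(1/2,1],\tag{5}$$

and set $\beta=1/(2c)$ if $\lambda=1$ and $\beta=0$ if $\lambda<1$. All the choices in Agnoletto et al. (2025), including their adaptive weights, are of this form.

Let $\nu_f$ be the spectral measure of $K$ at $f-g(f)\in L^2(g)$. It has mass $\operatorname{var}_g(f)$, and it is supported on $[\kappa_g,1]\subseteq[\kappa,1]$ by Lemma A.1. We compare

$$s^2(f)=\int t^2\,\nu_f(dt)\qquad\text{with}\qquad\tau^2(f)=\int\frac{t^2}{(2ct-1)_+}\,\nu_f(dt),$$

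where $\tau^2(f)$ may be infinite. Let $\mathcal I_n(f)$ be the equal-tailed $1-\varepsilon$ credible interval for $p(f)$, and let $z=\Phi^{-1}(1-\varepsilon/2)$.

**Theorem 3.** *Let Assumption 1 hold with $\kappa>0$, and assume (3) and (5). In (b) and (c), let $f$ be bounded and nonconstant on $S$.*

*(a) Suppose either that $\kappa>\beta$, or that $S=\mathcal Y$ is finite and $\kappa_g>\beta$. Then, under $\mathbb P_g$, the sequence $w_n^{-1/2}(p_n-g)$ converges in distribution in $\ell^1$ to a centred Gaussian element $Z$ with*

$$\operatorname{var}Z(f)=\int\frac{t^2}{2(t-\beta)}\,\nu_f(dt)\qquad\text{for all bounded }f.$$

*(b) If $\lambda<1$, then $\mathbb P_g\{g(f)\in\mathcal I_n(f)\}\to1$.*

*(c) If $\lambda=1$, then, for every $c>0$,*

$$\limsup_{n\to\infty}\mathbb P_g\{g(f)\in\mathcal I_n(f)\}\le2\Phi\Big\{z\,\frac{s(f)}{\tau(f)}\Big\}-1.\tag{6}$$

*Under either condition in (a), the limit exists and equals the right-hand side.*

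When $\lambda<1$, the intervals have width of order $n^{1/2-\lambda}$, which exceeds the order $n^{-\lambda/2}$ of the estimation error. Intervals of width $n^{-1/2}$ require $\lambda=1$, and their validity then depends on $c$.

**Corollary 1.** *In the setting of Theorem 3, let $\lambda=1$.*

*(a) The limit inferior of the coverage is at least $1-\varepsilon$ for all such pairs $(g,f)$ if and only if $c\kappa\ge1$.*

*(b) If $c\le1$ and all entries of $Q$ are positive, the limit superior of the coverage is strictly below $1-\varepsilon$ for every such pair.*

*(c) The coverage tends to zero whenever $\nu_f\{(0,1/(2c)]\}>0$. Such pairs exist if $c\kappa<1/2$.*

Part (b) applies to the DP weights $w_n=(\alpha+n)^{-1}$ with any rounded Gaussian kernel. It agrees with the undercoverage that Agnoletto et al. (2025, Section 4) observe for these weights.

### 2.5 Binary illustrative example

Let $\mathcal Y=\{0,1\}$, $\delta<1/2$ and $0<g(1)<1$. The nontrivial eigenvalue of $K$ is $t=1-\delta/\max\{g(0),g(1)\}$. For $w_n\sim c/n$, Theorem 3 shows that the coverage converges to

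$$2\Phi\big\{z\sqrt{(2ct-1)_+}\big\}-1 .$$

With $\delta=1/4$ and the DP weights, a 95% interval has limiting coverage about $0.81$ when $g(1)=0.1$, about $0.71$ when $g(1)=0.3$, and zero for a fair coin. Exact calibration requires $c=1/t$. For $\delta>0$ this depends on $g$, so no weights of the form (5) are exactly calibrated for all $g$.

## 3 Calibration via vanishing bandwidths

The example suggests changing the kernel as well as the weights. Let step $n$ of (1) use a base kernel $Q_n$, both on the observed data and in predictive resampling. Detailed balance still holds at each step, so the sequence remains conditionally identically distributed. Let $\hat p_n$ be the empirical pmf. Under (3), let $\mathbb G$ be the centred Gaussian element of $\ell^1$ with $\operatorname{var}\mathbb G(f)=\operatorname{var}_g(f)$.

**Theorem 4.** *Let $w_n=(\alpha+n)^{-1}$ with $\alpha>0$. Let $Q_n$ be deterministic base kernels such that*

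$$Q_n(y,x)\le C_0e^{-a|x-y|},\qquad h_n:=\sup_y\{1-Q_n(y,y)\}\to0 .$$

*Then $\|p_n-g\|_1\to0$, $\mathbb P_g$-a.s., for every $g$. If (3) holds and $\sum_y\sqrt{p_0(y)}<\infty$, then, in $\mathbb P_g$-probability,*

$$\sqrt n\,\|p_n-\hat p_n\|_1\to0\qquad\text{and}\qquad\sqrt n\,(p-\hat p_n)\mid Y_{1:n}\ \overset{\rm d}{\longrightarrow}\ \mathbb G\quad\text{in }\ell^1 .$$

*In that case the coverage of $\mathcal I_n(f)$ tends to $1-\varepsilon$ for every bounded $f$ that is nonconstant on $S$. The same holds for $1-\varepsilon$ credible balls in total variation centred at $p_n$, unless $g$ is a point mass.*

**Remark 2.** The theorem covers rounded Gaussian kernels with any $\sigma_n\to0$. No rate is required because the Metropolis adjustment removes the smoothing bias. For comparison, take $Q_k=(1-h_k)I+h_kQ$ and omit the adjustment. The bias of $p_n$ is then $(\alpha+n)^{-1}\sum_{k\le n}h_k(gQ-g)+O(1/n)$. Unless $gQ=g$, this is $o(n^{-1/2})$ only if $\sum_{k\le n}h_k=o(\sqrt n)$.

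## 4 Discussion

Every base kernel gives a coherent MAD sequence, but their frequentist properties differ sharply. Our results favour positive definite kernels. With a fixed bandwidth, root-$n$ intervals that are valid for all $g$ satisfying (3) require $c\ge1/\kappa$, which can be very large for a diffuse kernel. A slowly vanishing bandwidth avoids this requirement and retains smoothing at every sample size.

Some cases remain open. Theorem 1 does not decide positive semidefinite kernels with a summable null vector. When neither condition of Theorem 3(a) holds, we have only the upper bound (6), which determines the limit only if $\tau(f)=\infty$. We have not treated unbounded functionals, data-driven bandwidths, or averaging over permutations of the data.

## Appendix A Proofs

### A.1 Preliminary results

We use two standard theorems in the following forms.

**Theorem A.1** (Robbins and Siegmund, 1971). *Let $U_n,V_n\ge0$ be adapted, with $\mathbb E(U_n\mid\mathcal F_{n-1})\le U_{n-1}-V_{n-1}+b_n$ for summable constants $b_n\ge0$. Then, almost surely, $U_n$ converges and $\sum_nV_n<\infty$.*

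**Theorem A.2** (Hall and Heyde, 1980, Corollary 3.1). *Consider a triangular array of martingale differences whose $n$th row is bounded by a constant $b_n\to0$. If the sums of conditional variances converge in probability to a constant $s^2$, the row sums converge in distribution to $\mathcal N(0,s^2)$.*

We also use the following consequence of Markov's inequality.

**(T)** If $\mathbb E|X_n(x)|\le b_n(x)$ and $(b_n)$ converges in $\ell^1$, then $(X_n)$ is tight in $\ell^1$. It therefore converges in distribution as soon as $X_n(f)$ does for each bounded $f$.

Throughout, $C$ is a constant that may change from line to line. Since $K_q(y,x)\le Q(y,x)$ for $x\neq y$, dominated convergence gives, for any base kernel,

$$\|K_q(y,\cdot)-K(y,\cdot)\|_1\to0\quad\text{as }\|q-g\|_1\to0,\qquad y\in S.\tag{A.1}$$

Under Assumption 1, $K_q(y,x)=Q(y,x)\min(1,u_x/u_y)$ for $x\ne y$, where $u=q/\mu$. Also $K_q(y,x)\le C_1e^{-a|x-y|}$ for all $x,y$, with $C_1=C_0+1$. Put $\bar g(x)=C_1\sum_yg(y)e^{-a|x-y|}$. By subadditivity of the square root, (3) implies $\sum_x\sqrt{\bar g(x)}<\infty$.

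Detailed balance gives $qK_q=q$. Hence the mean drift of (1) under $\mathbb P_g$ is $F(q)=gK_q-q=(g-q)K_q$, and the error $e_n=p_n-g$ satisfies

$$e_n=e_{n-1}(I-w_nK_n)+w_n\xi_n,\qquad\xi_n=K_n(Y_n,\cdot)-gK_n.\tag{A.2}$$

The $\xi_n$ are martingale differences under $\mathbb P_g$. Finally, write $W_{k,n}=\sum_{j=k+1}^nw_j$.

**Lemma A.1.** *Under Assumption 1, inequality (2) holds for all positive pmfs $q$ and all $v\in\ell^2$. Moreover, $\kappa_g\ge\kappa$ for every $g$, and $\kappa$ is the infimum of $\kappa_g$ over pmfs with $2\le|S|<\infty$.*

*Proof.* The matrix $G(y,x)=\mu(y)Q(y,x)$ is symmetric and bounded on $\ell^2$. Its quadratic form satisfies $G[h]\ge\kappa\sum_y\mu(y)h(y)^2$. Let $h=v/\mu$, so that $G[h]=\langle vQ,v\rangle$. Dropping the nonnegative contribution of rejections and symmetrizing,

$$\langle vK_q,v\rangle\ge\sum_{x,y}G(y,x)h(y)h(x)\min\Big(1,\frac{u_x}{u_y}\Big)=\frac12\sum_{x,y}G(y,x)h(y)h(x)\Big(1+\frac{u_x\wedge u_y}{u_x\vee u_y}\Big).$$

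With $\phi_t(x)=\mathbb 1(t<u_x^2)/u_x$, the last ratio equals $\int_0^\infty\phi_t(x)\phi_t(y)\,dt$. The sums converge absolutely, so the right-hand side equals

$$\frac12G[h]+\frac12\int_0^\infty G[h\phi_t]\,dt\ \ge\ \frac12G[h]+\frac\kappa2\sum_y\mu(y)h(y)^2\int_0^\infty\phi_t(y)^2dt .$$

The last integral is one, which proves (2).

Now let $u=g/\mu$, and let $f$ have finite support contained in $S$. In the same way,

$$g(f\,Kf)\ge\sum_{x,y}G(y,x)f(y)f(x)(u_x\wedge u_y)=\int_0^\infty G[f\mathbb 1(u>t)]\,dt\ge\kappa\,g(f^2).$$

Hence $\kappa_g\geq\kappa$.

Finally, fix a finitely supported $v\neq0$, and take $g\propto\mu\mathbb 1_B$ for a finite set $B$ containing its support. The Rayleigh quotient of $K_g$ at $v/\mu$ is

$$\Big\{\langle vQ,v\rangle+\sum_yv(y)^2Q(y,B^c)/\mu(y)\Big\}\Big/\|v\|^2 .$$

It tends to $\langle vQ,v\rangle/\|v\|^2$ as $B\uparrow\mathcal Y$. Such $v$ are dense, and the last claim follows. ∎

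The next lemma turns coercivity into stability in total variation.

**Lemma A.2.** *Let $w_j\to0$ and $|B_j(y,x)|\le C_1e^{-a|x-y|}$. Suppose that $\liminf_j\inf_{v\neq0}\langle vB_j,v\rangle/\langle v,v\rangle>\rho$, for a weighted $\ell^2$ inner product whose weights are bounded away from zero and infinity. Then $\Psi_{k,n}=(I-w_{k+1}B_{k+1})\cdots(I-w_nB_n)$ satisfies*

$$\|v\Psi_{k,n}\|_1\le Ce^{-\rho W_{k,n}}\|v\|_1,\qquad0\le k\le n .$$

*Proof.* Choose $\rho'$ strictly between $\rho$ and the limit inferior. By Young's inequality, the $B_j$ are uniformly bounded on $\ell^2$. Expanding the square shows that $I-w_jB_j$ has norm at most $e^{-\rho'w_j}$ for large $j$. Thus $|\Psi_{k,n}(y,x)|\le Ce^{-\rho'W_{k,n}}$.

The norm $\sup_y\sum_x|B(y,x)|e^{a|x-y|/2}$ is submultiplicative, and it is at most $1+Cw_j$ at $B=I-w_jB_j$. Thus we also have $|\Psi_{k,n}(y,x)|\le e^{CW_{k,n}-a|x-y|/2}$.

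Take a geometric mean of the two bounds, with a small enough weight on the second. This gives $|\Psi_{k,n}(y,x)|\le Ce^{-\rho W_{k,n}-a'|x-y|}$ for some $a'>0$. Now sum over $x$. ∎

For $T>0$, let $m=m_n(T)=\min\{k\geq0:W_{k,n}\le T\}$. Under (5), $m\to\infty$ and $W_{m,n}\to T$.

**Lemma A.3.** *Under (5), $r_nw_n\to2\beta$, and the following hold.*

*(i) For each $T$, $w_k/w_n=e^{2\beta W_{k,n}}+o(1)$ uniformly in $m\le k\le n$.*

*(ii) For each $\eta>0$, $(w_k/w_n)^{1/2}\le Ce^{(\beta+\eta)W_{k,n}}$ for $1\le k\le n$.*

*(iii) Let $\rho>\beta$ and $i\in\{1,2\}$. Then $e^{-\rho W_{0,n}}=o(w_n^{1/2})$. For $b_k\ge0$, the sum $\sum_{k\le n}w_k(w_k/w_n)^{i/2}e^{-i\rho W_{k,n}}b_k$ is at most $C\sup_kb_k$, and it tends to zero if $b_k\to0$.*

*Proof.* The first claim follows from $r_n\sim(2\lambda-1)c^{-2}n^{2\lambda-1}$. Parts (i) and (ii) follow from (5) by summing

$$(\lambda/2)\log\{j/(j-1)\}=\{\beta+o(1)\}w_j$$

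over $k<j\le n$. The first statement in (iii) follows from (ii) with $k=1$. Also by (ii), the coefficient of $b_k$ is at most $Cw_ke^{-\eta W_{k,n}}$ for some $\eta>0$. These bounds sum to at most $Ce^\eta/\eta$, and each tends to zero as $n\to\infty$. ∎

We compare (A.2) with a linear recursion. Let $\xi_k^\circ=K(Y_k,\cdot)-g$, and define

$$L_{m,m}=0,\qquad L_{m,k}=L_{m,k-1}(I-w_kK)+w_k\xi^\circ_k\quad(k>m).$$

These vectors are supported on $S$. For $0<T\le\infty$, put

$$V_T(f)=\int t^2\int_0^Te^{-2(t-\beta)s}\,ds\,\nu_f(dt).$$

**Lemma A.4.** *Assume (3) and (5).*

*(i) Let $m=m_n(T)$. Then $\mathbb E_gL_{m,k}(x)^2\le C_Tw_ng(x)$ for $m\le k\le n$. For bounded $f$, $w_n^{-1/2}L_{m,n}(f)\to\mathcal N\{0,V_T(f)\}$ in distribution.*

*(ii) If $\kappa_g>\beta$, then $\mathbb E_gL_{0,n}(x)^2\le Cw_ng(x)$. Moreover, $w_n^{-1/2}L_{0,n}$ converges in distribution in $\ell^1$ to a centred Gaussian element with variances $V_\infty(f)$.*

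*Proof.* The variable $L_{m,n}(f)$ is the sum over $m<k\le n$ of the independent centred terms

$$w_k\Big[K\prod_{j=k+1}^n(I-w_jK)\{f-g(f)\}\Big](Y_k).$$

By the spectral theorem, the $k$th term has variance

$$w_k^2\int t^2\prod_{j=k+1}^n(1-w_jt)^2\,\nu_f(dt).\tag{A.3}$$

For $f=\mathbb 1_{\{x\}}$, the mass of $\nu_f$ is at most $g(x)$. Both second-moment bounds now follow from Lemma A.3, using $0\le1-w_jt\le e^{-w_j\kappa_g}$ for (ii).

For $m=m_n(T)$, the product in (A.3) is $e^{-2tW_{k,n}}+o(1)$, uniformly in $k$ and $t$. By Lemma A.3(i), $w_n^{-1}\operatorname{var}L_{m,n}(f)$ is, up to $o(1)$, a Riemann sum converging to $V_T(f)$. The terms are bounded by $2e^T\|f\|_\infty w_k=o(w_n^{1/2})$, so Theorem A.2 gives (i).

If $\kappa_g>\beta$, then (A.3) and Lemma A.3(ii) give

$$w_n^{-1}\operatorname{var}\{L_{0,n}(f)-L_{m,n}(f)\}\le Ce^{-\eta W_{m,n}}$$

for some $\eta>0$, with $C$ independent of $T$. Letting $n\to\infty$ and then $T\to\infty$ identifies the limit of $w_n^{-1/2}L_{0,n}(f)$. Criterion (T) completes the proof. ∎

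The last lemma controls the nonlinearity of the drift without any rate of convergence.

**Lemma A.5.** *Let Assumption 1 hold and fix $M\ge1$. There are functions $\eta_y(q,q')\in[0,8M]$, $y\in S$, tending to zero as $q,q'\to g$ in $\ell^1$, with the following property. For all positive pmfs $q,q'$ and all $v\in\ell^1$ supported on $S$,*

$$\|F(q)-F(q')+vK\|_1\le7M\|q-q'-v\|_1+2\|(g-Mq)_+\|_1+\sum_{y\in S}\eta_y(q,q')|v(y)| .$$

*Proof.* With $D=q-q'$,

$$F(q)-F(q')+vK=-(D-v)K_{q'}-v(K_{q'}-K)+(g-q)(K_q-K_{q'}).\tag{A.4}$$

For $x\ne y$, put $\Delta(y,x)=|K_q(y,x)-K_{q'}(y,x)|\le Q(y,x)$. Since $q(y)K_q(y,x)=\min\{q(y)Q(y,x),q(x)Q(x,y)\}$,

$$q(y)\Delta(y,x)\le2|D(y)|Q(y,x)+|D(x)|Q(x,y).$$

Let $\omega(y)=\min\{|g(y)-q(y)|/q(y),M\}$, so that $|g-q|\le\omega q+(g-Mq)_+$. Let $\omega(y,x)=\omega(y)\mathbb 1\{\Delta(y,x)>0\}$. The last term of (A.4) has norm at most

$$2\sum_y\sum_{x\ne y}|g(y)-q(y)|\Delta(y,x)\le2\|(g-Mq)_+\|_1+\sum_y\eta'_y|D(y)|,$$

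where

$$\eta'_y=2\sum_{x\ne y}Q(y,x)\{2\omega(y,x)+\omega(x,y)\}\le6M .$$

Fix $y\in S$ and let $q,q'\to g$. Then $\omega(y,x)\to0$ for all $x$, and $\omega(x,y)\to0$ for $x\in S$. For $x\notin S$, eventually $K_q(x,y)=K_{q'}(x,y)=Q(x,y)$, so that $\omega(x,y)=0$. Hence $\eta'_y\to0$ by dominated convergence.

Now use $|D|\le|D-v|+|v|$, and set $\eta_y=\eta'_y+\|K_{q'}(y,\cdot)-K(y,\cdot)\|_1$. This tends to zero by (A.1). ∎

### A.2 Proof of Theorem 1

*(a)* The hypothesis implies $\kappa\ge0$. By (A.2), (2) and the bound $\|p_n-p_{n-1}\|\le Cw_n$,

$$\mathbb E_g(\|e_n\|^2\mid Y_{1:n-1})\le\|e_{n-1}\|^2-w_n\langle e_{n-1}Q,e_{n-1}\rangle+Cw_n^2 .$$

By Theorem A.1 and $\sum_nw_n=\infty$, almost surely $\|e_n\|$ converges and $\langle e_nQ,e_n\rangle\to0$ along a subsequence.

Pass to a further subsequence along which $e_n$ converges weakly in $\ell^2$, to $e$ say. Fatou's lemma gives $\|e\|_1\le2$. A bounded nonnegative quadratic form is weakly lower semicontinuous, so $\langle eQ,e\rangle=0$ and hence $e=0$. By Scheffé's lemma, $\|e_n\|_1\to0$ along this subsequence. The limit of $\|e_n\|$ is therefore zero. Scheffé's lemma, applied now to the whole sequence, gives the claim.

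*(b)* The existence statement follows from Lemma A.1. Let $S$ be finite and $\theta=-\kappa_g\in(0,1]$. We show that two trajectories differing in one observation are unlikely both to stay near $g$.

*Step 1: linearization.* Let $J$ equal $K$ on $S\times S$, let $J(x,x)=1-Q(x,S)$ for $x\notin S$, and let its other entries be zero. Let $N(x,y)=Q(x,y)\mathbb 1(x\notin S,\,y\in S)$.

For positive $q$ near $g$ in $\ell^1$, we have $u_x<u_y$ for all $x\notin S$ and $y\in S$. Modify $K_q$ by rejecting every move between two points of $S^c$. The resulting matrix $K'_q$ is $q$-reversible. Its rows in $S$ are those of $K_q$, and its other rows are those of $J+N$. Hence $F(q)=(g-q)K_q'$, that is,

$$F(q)=-(q-g)(J+N)-\sum_{y\in S}\{q(y)-g(y)\}\{K_q(y,\cdot)-K(y,\cdot)\}.\tag{A.5}$$

Near $g$, the values $q(y)$, $y\in S$, are bounded below. Therefore

$$\|K_q(y,\cdot)-K_{q'}(y,\cdot)\|_1\le C\|q-q'\|_\infty,\qquad y\in S,\tag{A.6}$$

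and this also holds with $q'=g$.

For $A\geq1$, consider the Hilbert norm

$$|v|^2=\sum_{y\in S}v(y)^2/g(y)+A^2\sum_{x\notin S}v(x)^2 .$$

The map $v\mapsto vJ$ is self-adjoint. Let $\Gamma$ be the orthogonal projection onto its eigenspace for $-\theta$, which is supported on $S$. Choose $\gamma\in(0,\theta]$ so that the rest of its spectrum lies in $[\gamma-\theta,1]$. Define $X(v)=\log(|v|/|v\Gamma|)\geq0$.

If $\psi\neq0$ lies in this eigenspace, its inner product with $K(y,\cdot)$ is $-\theta\psi(y)/g(y)$. This is not constant in $y\in S$, because $gK=g$. So there are $y,y'\in S$ such that $v_0=K(y,\cdot)-K(y',\cdot)$ has $v_0\Gamma\ne0$. Put $b=X(v_0)+3$. Neither $\gamma$ nor $b$ depends on $A$.

By the Cauchy–Schwarz inequality, $|vN|\le CA^{-1}|v|$, with $C$ independent of $A$. By (A.5) and (A.6), we can choose first $A$, and then an $\ell^1$-neighbourhood $U$ of $g$, such that

$$|F(q)-F(q')+(q-q')J|\le\tfrac14\gamma e^{-b}|q-q'|\qquad\text{for positive }q,q'\in U.\tag{A.7}$$

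*Step 2: coupling.* Suppose that $p_n\to g$ with positive probability. For some $n_0$, the event $\{p_k\to g\}\cap\{p_k\in U\text{ for all }k\ge n_0\}$ then has positive probability. By Lévy's zero–one law, there is a data sequence along which $p_n\to g$ and

$$\mathbb P_g(p_k\in U\text{ for all }k\ge n\mid y_{1:n-1})\to1 .$$

Continue $y_{1:n-1}$ in two ways, with $n$th observation $y$ or $y'$, followed in both cases by the same iid draws from $g$. Call the two trajectories $p_k$ and $p'_k$. Since $g(y),g(y')>0$, both stay in $U$ for all $k\geq n$ with probability tending to one as $n\to\infty$.

Let $D_k=p_k-p'_k$ and $X_k=X(D_k)$. By (A.1), $D_n/w_n\to v_0$. Hence $X_n\le b-2$ for large $n$.

*Step 3: separation.* Let $\tau$ be the first $k\ge n$ at which a trajectory is outside $U$ or $X_k>b$. For $n\le k<\tau$,

$$D_{k+1}=D_k+w_{k+1}\{F(p_k)-F(p'_k)+\zeta_{k+1}\},$$

where $\zeta_{k+1}$ is a martingale difference. By (A.6), $|\zeta_{k+1}|\le C|D_k|$. Thus the relative increments of $D_k$ and of $D_k\Gamma$ are $O(w_{k+1})$.

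Apply the expansion $\log|v+h|=\log|v|+(v,h)/|v|^2+O(|h|^2/|v|^2)$ to both vectors. The spectral gap gives $-(D_kJ,D_k)/|D_k|^2\le\theta-\gamma(1-e^{-2X_k})$. Together with (A.7), this yields

$$\log|D_{k+1}\Gamma|-\log|D_k\Gamma|\ge\tfrac12\theta w_{k+1}+\chi_{k+1},\tag{A.8}$$

$$X_{k+1}-X_k\le\gamma w_{k+1}\big(e^{-2X_k}-\tfrac12\big)+\chi'_{k+1}.\tag{A.9}$$

Each of $\chi_{k+1}$ and $\chi'_{k+1}$ is a martingale difference bounded by $Cw_{k+1}$, plus a term bounded by $Cw_{k+1}^2$. Set both to zero for $k\geq\tau$. By Doob's inequality and $\sum_kw_k^2<\infty$, with probability tending to one all sums of consecutive $\chi$'s, and of consecutive $\chi'$'s, lie in $[-1/2,1/2]$.

Work on this event. The drift in (A.9) is always at most $1/2$, and it is negative when $X_k\ge1$. Given a finite $k\le\tau$, sum (A.9) from the last index $l\le k$ with $X_l\le b-2$. Since $b-2\ge1$, we obtain $X_k\le b-1$.

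By Step 2, it follows that $\tau=\infty$ with probability tending to one. Then (A.8) and $\sum_kw_k=\infty$ give $|D_k\Gamma|\to\infty$ with positive probability. This contradicts $\|D_k\|_1\le2$. ∎

### A.3 Proof of Proposition 1

Exponential decay is clear in every case.

*(a)* Take $\mu(y)=\sum_{x\in\mathcal Y}\varphi(x-y)\in[\varphi(0),1]$, so that $\mu(y)Q(y,x)=\varphi(x-y)$. Let $\psi(s)=e^{-\sigma^2s^2/2}/s$. Poisson summation gives, for $0<\omega<2\pi$,

$$\hat\varphi(\omega)=\sum_{j\in\mathbb Z}\varphi(j)e^{ij\omega}=2\sin(\omega/2)\sum_{j\ge0}(-1)^j\{\psi(\omega+2\pi j)+\psi(2\pi-\omega+2\pi j)\}.$$

This is positive because $\psi$ is strictly decreasing on $(0,\infty)$. Since $\hat\varphi$ is continuous and $\hat\varphi(0)=1$, we have $\min\hat\varphi>0$. With $h=v/\mu$ extended by zero to $\mathbb Z$, Parseval's identity gives

$$\langle vQ,v\rangle\ge(\min\hat\varphi)\sum_yh(y)^2\ge(\min\hat\varphi)\|v\|^2 .$$

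*(b), (c)* The binary kernel is symmetric, with eigenvalues $1$ and $1-2\delta$. A product kernel is reversible for the product of the functions $\mu$. It is a tensor product of positive operators, so its $\kappa$ is the product of those of its factors.

*(d)* Placing the rejected mass on the diagonal gives a symmetric $Q$, so we take $\mu=1$. For $v=\mathbb 1_{\{m\}}-\mathbb 1_{\{2m\}}+\mathbb 1_{\{3m\}}$, we have $\langle vQ,v\rangle=-1/(2m+1)$. ∎

### A.4 Proof of Theorem 2

*(a)* Let $\mathbb E_n$ denote expectation under predictive resampling from $y_{1:n}$. Then $(p_k)_{k\ge n}$ is a martingale with increments $w_k\{K_k(Y_k,\cdot)-p_{k-1}\}$. The variable $K_k(Y_k,x)\in[0,1]$ has conditional mean $p_{k-1}(x)$, so its conditional variance is at most $p_{k-1}(x)$. Writing $p_\infty=p$, we obtain

$$\mathbb E_n\{p_k(x)-p_n(x)\}^2\le p_n(x)/r_n,\qquad n\le k\le\infty.\tag{A.10}$$

Since $\|p_k-p_n\|_1=2\sum_x\{p_n(x)-p_k(x)\}_+$,

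$$\sup_{k\ge n}\mathbb E_n\|p_k-p_n\|_1\le2\sum_x\min\{p_n(x),r_n^{-1/2}\}\le2\|p_n-g\|_1+2\sum_x\min\{g(x),r_n^{-1/2}\}\to0 .$$

The conditional variance of $p_k(f)-p_{k-1}(f)$ is $w_k^2\sigma^2(p_{k-1})$, where $\sigma^2(q)=\operatorname{var}_q(K_qf)$. This function is bounded, and by (A.1) it tends to $s^2(f)$ as $q\to g$. Hence

$$\sup_{k\ge n}\mathbb E_n|\sigma^2(p_k)-s^2(f)|\to0 .$$

Choose $N_n>n$ with $r_n/r_{N_n}\to0$. The increments of $\sqrt{r_n}\{p_{N_n}(f)-p_n(f)\}$ are bounded by $2\|f\|_\infty\sqrt{r_n}\sup_{k>n}w_k\to0$. Their conditional variances sum to $s^2(f)+o(1)$ in $L^1$, so Theorem A.2 applies. The omitted tail $\sqrt{r_n}\{p(f)-p_{N_n}(f)\}$ has variance at most $\|f\|_\infty^2r_n/r_{N_n}\to0$. This proves (4).

*(b)* The first claim follows from (a) and Theorem 1(a).

Assume (3). Recursion (1) gives $\mathbb E_gp_n(x)\le p_0(x)+\bar g(x)$. Consistency, Jensen's inequality and dominated convergence then give $\mathbb E_g\|\sqrt{p_n}-\sqrt g\|_1\to0$. So every subsequence has a further subsequence along which $\sqrt{p_n}\to\sqrt g$ in $\ell^1$ almost surely. Along it, (A.10), (T) and (4) give weak convergence of the posterior on $\ell^1$, almost surely. This proves convergence in probability.

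Conversely, by (4) a limit must be a centred Gaussian element of $\ell^1$ with variances $s^2(f)$. By Fernique's theorem its norm is integrable, so $\sum_xs(\mathbb 1_{\{x\}})<\infty$. Lemma A.1 gives $s^2(\mathbb 1_{\{x\}})\ge\kappa^2g(x)\{1-g(x)\}$, and (3) follows. ∎

### A.5 Proof of Theorem 3

Let $d_k(x)=\mathbb E_g\{\xi_k(x)-\xi^\circ_k(x)\}^2$. It is at most $\mathbb E_g\sum_yg(y)\{K_k(y,x)-K(y,x)\}^2$. By Theorem 1(a) and (A.1),

$$d_k(x)\le\bar g(x),\qquad d_k(x)\to0\quad\text{for every }x.\tag{A.11}$$

*(a)* In both cases $1\geq\kappa_g>\beta$. Write $L_n=L_{0,n}$. By Lemma A.4(ii), it suffices to prove that

$$w_n^{-1/2}\|e_n-L_n\|_1\to0\quad\text{in probability}.\tag{A.12}$$

Define $U_0=0$ and $U_n=(1-w_n)U_{n-1}+w_n(\xi_n-\xi_n^\circ)$. By orthogonality of martingale differences,

$$\mathbb E_gU_n(x)^2\le\sum_{k\le n}w_k^2e^{-2W_{k,n}}d_k(x).$$

By (A.11) and Lemma A.3(iii), $w_n^{-1}\mathbb E_gU_n(x)^2$ is at most $C\bar g(x)$ and tends to zero. Since $\sum_x\sqrt{\bar g(x)}<\infty$, we get $\mathbb E_g\|U_n\|_1=o(w_n^{1/2})$.

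By (A.2), the remainder $R_n=e_n-L_n-U_n$ satisfies

$$R_n=R_{n-1}(I-w_nK_n)+w_nH_n,\qquad H_n=U_{n-1}(I-K_n)-L_{n-1}(K_n-K).$$

Lemma A.4(ii), the Cauchy–Schwarz inequality and dominated convergence give

$$\mathbb E_g\|L_{n-1}(K_n-K)\|_1\le Cw_n^{1/2}\sum_{y\in S}\sqrt{g(y)}\,\big\{\mathbb E_g\|K_n(y,\cdot)-K(y,\cdot)\|_1^2\big\}^{1/2}=o(w_n^{1/2}).$$

Hence $\mathbb E_g\|H_n\|_1=o(w_n^{1/2})$.

We apply Lemma A.2 along each sample path, with $B_j=K_j$. If $\kappa>\beta$, take $\rho\in(\beta,\kappa)$ and use (2). In the finite case, take $\rho\in(\beta,\kappa_g)$, use the weights $1/g$, and note that $K_j\to K$ almost surely. In both cases, for an almost surely finite random variable $C_*$,

$$\|R_n\|_1\le C_*\Big\{2e^{-\rho W_{0,n}}+\sum_{k\le n}w_ke^{-\rho W_{k,n}}\|H_k\|_1\Big\}.$$

By Lemma A.3(iii), the expression in braces has mean $o(w_n^{1/2})$. This proves (A.12).

*(b), and equality in (c).* We have $s^2(f)\geq\kappa^2\operatorname{var}_g(f)>0$. By Theorem 2, the endpoints of $\mathcal I_n(f)$ are almost surely

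$$p_n(f)\pm r_n^{-1/2}\{z\,s(f)+o(1)\}.\tag{A.13}$$

Under the conditions of (a), $\sqrt{r_n}\,e_n(f)\to\mathcal N\{0,2\beta V_\infty(f)\}$ in distribution, because $r_nw_n\to2\beta$. If $\lambda<1$, these conditions hold and the limit is zero. If $\lambda=1$, then $2\beta V_\infty(f)=\tau^2(f)$. Both claims follow from (A.13).

*The bound in (c).* We isolate the fluctuation caused by the most recent observations. Fix $T$ and let $m=m_n(T)$. Define positive pmfs by

$$q_m=p_m,\qquad q_k=q_{k-1}+w_kF(q_{k-1})\quad(m<k\le n).$$

They depend only on $Y_{1:m}$. With $R_k=p_k-q_k-L_{m,k}$, we claim that

$$\max_{m\le k\le n}\mathbb E_g\|R_k\|_1=o(w_n^{1/2}).\tag{A.14}$$

We first bound $p_k$ from below. The definition of $\kappa$ gives $K_j(y,y)\ge Q(y,y)\ge\kappa$. Since $\lambda=1$, the coefficient $w_j\prod_{i=j+1}^k(1-w_i)$ is at least a constant multiple of $1/k$ for $k/2<j\le k$. So there is $M\ge1$ such that $Mp_k\ge2\tilde p_k$, where $\tilde p_k$ is the empirical pmf of $\{Y_j:k/2<j\le k\}$. Chebyshev's inequality gives

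$$\mathbb E_g\|(g-Mp_k)_+\|_1\le\sum_yg(y)\,\mathbb P_g\{\tilde p_k(y)<g(y)/2\}\le\sum_y\min\{g(y),8/k\}=o(k^{-1/2}).\tag{A.15}$$

The last step is dominated convergence, using $\sqrt k\min\{g(y),8/k\}\le\sqrt{8g(y)}$.

Next,

$$R_k=\sum_{j=m+1}^kw_j\{F(p_{j-1})-F(q_{j-1})+L_{m,j-1}K\}+\sum_{j=m+1}^kw_j(\xi_j-\xi_j^\circ).$$

The second sum has mean norm at most $\sum_x\{\sum_{j=m+1}^nw_j^2d_j(x)\}^{1/2}$, which is $o(w_n^{1/2})$ by (A.11). Bound the first sum using Lemma A.5, (A.15) and Lemma A.4(i). The discrete Gronwall inequality then gives

$$\max_{m\le k\le n}\frac{\mathbb E_g\|R_k\|_1}{w_n^{1/2}}\le e^{7MT}\Big[o(1)+C_T\sum_{y\in S}\sqrt{g(y)}\max_{m\le k\le n}\{\mathbb E_g\eta_y(p_k,q_k)^2\}^{1/2}\Big].$$

The right-hand side is bounded, because $\eta_y\le8M$. With Lemma A.4(i), this shows that $\max_k\mathbb E_g\|p_k-q_k\|_1\to0$. By Theorem 1(a), both $p_k$ and $q_k$ therefore tend to $g$ in probability, uniformly in $m\le k\le n$. Each maximum on the right thus tends to zero, and dominated convergence gives (A.14).

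Consequently,

$$\sqrt{r_n}\,e_n(f)=\sqrt{r_n}\,(q_n-g)(f)+\sqrt{r_n}\,L_{m,n}(f)+o_{\mathbb P_g}(1).$$

The first two terms on the right are independent. The distribution function of the second converges uniformly to that of $\mathcal N\{0,2\beta V_T(f)\}$. Among intervals of a given length, a centred normal law gives the largest probability to the centred one. Conditioning on $Y_{1:m}$ and using (A.13), we obtain

$$\limsup_n\mathbb P_g\{g(f)\in\mathcal I_n(f)\}\le2\Phi\big[z\,s(f)\{2\beta V_T(f)\}^{-1/2}\big]-1 .$$

As $T\to\infty$, $2\beta V_T(f)\uparrow\tau^2(f)$ by monotone convergence. This proves (6). ∎

### A.6 Proof of Corollary 1

If $c\kappa\ge1$, then $\kappa>\beta$, and $2ct-1\ge1$ on the support of $\nu_f$. Thus $\tau(f)\le s(f)$, and equality in (6) gives at least nominal coverage.

By Lemma A.1, there are pmfs with $2\le|S|<\infty$ and $\kappa_g$ arbitrarily close to $\kappa$. For such a $g$, let $f$ be a centred eigenfunction of $K$ with eigenvalue $\kappa_g$, extended by zero outside $S$. Then $s^2(f)/\tau^2(f)=(2c\kappa_g-1)_+$. This ratio can be made smaller than one if $c\kappa<1$, and equal to zero if $c\kappa<1/2$. With (6), this proves (a) and the existence claim in (c). The rest of (c) holds because its hypothesis gives $\tau(f)=\infty$.

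In (b), $K$ is irreducible on $S$, so $\nu_f(\{1\})=0$. Hence $2ct-1<1$ for $\nu_f$-almost every $t$, and $\tau(f)>s(f)$. ∎

### A.7 Proof of Theorem 4

Let $K_n$ now be the MH kernel with base kernel $Q_n$ and target $p_{n-1}$. Recursion (A.2) and the bound $K_n(y,x)\le C_1e^{-a|x-y|}$ remain valid. Whatever the target,

$$\sup_y\|K_n(y,\cdot)-I(y,\cdot)\|_1\le2h_n,\qquad|K_n(y,x)-I(y,x)|\le\min\{h_n,C_1e^{-a|x-y|}\}.\tag{A.16}$$

By Young's inequality, the norm of $K_n-I$ on unweighted $\ell^2$ is at most $\sum_{x\in\mathbb Z^d}\min\{h_n,C_1e^{-a|x|}\}\to0$. Taking $\mu=1$, we obtain

$$\langle vK_n,v\rangle\ge\{1-o(1)\}\|v\|^2,\tag{A.17}$$

with a deterministic $o(1)$ term. For large $n$ it follows that

$$\mathbb E_g(\|e_n\|^2\mid Y_{1:n-1})\le(1-w_n)\|e_{n-1}\|^2+Cw_n^2 .$$

Theorem A.1 and Scheffé's lemma give consistency.

Now assume (3). The proof of (A.12) applies with $K=I$, $\kappa=\kappa_g=1$ and $\beta=1/2$, using (A.16) in place of (A.1) and (A.17) in place of (2). In this case $L_n=n(\hat p_n-g)/(\alpha+n)$. Hence $\sqrt n\|p_n-\hat p_n\|_1\to0$ in probability, and $\sqrt n\,e_n\to\mathbb G$ in distribution in $\ell^1$.

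For the posterior, (A.10) and the bound $\mathbb E_gp_n\le p_0+\bar g$ are unchanged. By (A.16), the conditional variance of $p_k(f)-p_{k-1}(f)$ is $w_k^2\{\operatorname{var}_{p_{k-1}}(f)+O(h_k)\}$. So the proof of Theorem 2 applies, with $s^2(f)=\operatorname{var}_g(f)$ and $r_n\sim n$. The posterior law of $\sqrt n(p-p_n)$ therefore converges in probability to the law of $\mathbb G$, and so does that of $\sqrt n(p-\hat p_n)$. The coverage of intervals follows from (A.13).

Finally, let $H$ be the distribution function of $\|\mathbb G\|_1$. The norm of a nonzero centred Gaussian element of a separable Banach space has no atoms (Tsirelson, 1975), so $H$ is continuous. If $\rho_n$ is the posterior $1-\varepsilon$ quantile of $\|p-p_n\|_1$, then $H(\sqrt n\rho_n)\to1-\varepsilon$ in probability. Since $H(\sqrt n\|e_n\|_1)$ is asymptotically uniform on $(0,1)$, we conclude that $\mathbb P_g(\|p_n-g\|_1\le\rho_n)\to1-\varepsilon$. ∎
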